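# Minimax Estimation of Cut-Points in Ordered Classification of Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax exponent for the cut-points of the ordered multinomial probit model with a functional covariate. The number of categories is fixed, the cut-points lie in a bounded range, and the coefficient function lies in a Hölder ball of order $\alpha\in(0,1]$. The curves are bounded in $L^p$, $1\le p\le2$, and are otherwise arbitrary. Let $s=\alpha+1-1/p$. The minimax rate is $n^{-1/2}$ if $s>1/4$. If $s\le1/4$, it is $n^{-2s}$ up to a logarithmic factor, even when the curves are independent and identically distributed. One estimator attains these rates without knowing $\alpha$. For $p=1$, the rate $n^{-\alpha/(2\alpha+1)}$ obtained by Li and Ghosal for the posterior distribution can thus be replaced by $n^{-\min(1/2,\,2\alpha)}$, up to logarithms, and no procedure has a better exponent. For $s<1/4$ the slow rate comes from the common scale of the cut-points: their ratios are estimated at a strictly faster rate.

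## 1. Introduction

Functional data often carry a label whose categories have a natural order, such as a grade of quality or a stage of a disease. James (2002) and Müller and Stadtmüller (2005) developed generalized linear models with a curve as the predictor. Jacques and Samardžić (2022) used a cumulative logit model with functional covariates. Li and Ghosal (2018) combined the latent variables of Albert and Chib (1993) with the finite random series priors of Shen and Ghosal (2015). Their Theorem 2 treats the ordered probit model when $\int|X(t)|dt$ is bounded and the coefficient function has smoothness $\alpha$. It gives the posterior contraction rate $n^{-\alpha/(2\alpha+1)}$, up to a logarithmic factor, both for the class probabilities and for the cut-points.

The cut-points are finite dimensional, so a faster rate may be expected. Orthogonal estimating equations (Chernozhukov et al., 2018) leave a bias of the order of the squared nuisance error. At the rate above, this bias is negligible only for $\alpha>1/2$. Robins et al. (2008) introduced corrections of higher order. Bonhomme et al. (2024) constructed such corrections in likelihood models where each block of observations involves boundedly many nuisance parameters.

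Closely related lower bounds concern the error variance in regression. For an equispaced scalar design, Wang et al. (2008) obtained the rate $n^{-1/2}\vee n^{-2\alpha}$. For a random scalar design, Shen et al. (2020) obtained $n^{-1/2}\vee n^{-4\alpha/(4\alpha+1)}$, which is faster when $\alpha<1/4$. Aronow and Lopatto (2026) and Dobriban et al. (2026) studied multivariate designs with rough densities, where random sampling again improves the exponent. Verzelen and Gassiat (2018) and Kong and Valiant (2018) showed that an unknown design covariance makes the error variance hard to estimate in high-dimensional linear regression.

In this paper, we ask how far the rate for the cut-points can be improved with no assumption on the curves beyond a norm bound. Suppose that $\|X\|_p\le1$ with $1\le p\le2$, that the coefficient function lies in a Hölder ball of order $\alpha\le1$, and that the cut-points lie in a bounded range. We show that the minimax exponent is
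$$
\min\{1/2,\,2s\},\qquad s=\alpha+1-1/p. \tag{1.1}
$$
The assumption of Li and Ghosal is the case $p=1$, where $s=\alpha$. Their exponent can therefore be improved for every $\alpha$. The rate $n^{-1/2}$ is attainable for $\alpha>1/4$ and unattainable for $\alpha<1/4$. In contrast with scalar regression, the worst-case exponent is the same for random and fixed designs.

The upper bound uses the fact that an omitted normal term rescales a probit model (Yatchew and Griliches, 1985). We remove the resulting bias by a leave-out quadratic form, of the kind used for linear models by Kline et al. (2020). Because the link is nonlinear, a cubic remainder is left. We control it by a preliminary estimator that is accurate in the third moment for every design. The lower bound uses the idea of matching spectral moments from Verzelen and Gassiat (2018) and Kong and Valiant (2018). Their dense Gaussian designs carry too little signal once normalized in $L^1$. We instead hide a short chain of correlated variables in each of $n$ small blocks, and match a growing number of moments in every block.

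The estimator is not Bayesian, and we do not claim that it can be computed efficiently. For random designs with $s<1/4$, and for both designs at $s=1/4$, a logarithmic gap remains between the bounds.

Section 2 describes the model. Section 3 constructs the estimator, and Section 4 gives its convergence rate. Section 5 contains the lower bounds and the resulting minimax rates.

## 2. Model

### 2.1 Ordered Multinomial Probit Model

Let $X_i(t)$, $t\in[0,1]$, be curves with labels $Y_i\in\{1,\dots,K\}$, $i=1,\dots,n$, where $K\ge3$ is fixed. Write $\langle b,x\rangle=\int b(t)x(t)dt$. Given the curves, the labels are independent with
$$
\mathrm P(Y_i\le k\mid X_i)=\Phi(\gamma_k-\langle\beta,X_i\rangle),\qquad k=1,\dots,K-1, \tag{2.1}
$$
where $\gamma_1=0$. Here $\Phi$ and $\phi$ are the standard normal distribution function and density. For fixed $R>0$ and $B>1$, the parameters belong to
$$
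\mathcal H^\alpha=\{\beta:\|\beta\|_\infty\le R,\ |\beta(t)-\beta(t')|\le R|t-t'|^\alpha\},\qquad 0<\alpha\le1,
$$
$$
\Gamma=\{(\gamma_2,\dots,\gamma_{K-1}):1/B\le\gamma_2<\dots<\gamma_{K-1}\le B\}.
$$
We assume that $\|X_i\|_p\le1$ for a given $p\in[1,2]$. Any other bound on the norm can be absorbed into $R$. Throughout, $s=\alpha+1-1/p$.

### 2.2 Minimax Risk

In a *fixed design*, the curves are arbitrary elements $x_1,\dots,x_n$ of the unit ball of $L^p$. In a *random design*, they are independent and identically distributed (i.i.d.) from an unknown distribution $G$ on that ball. Define
$$
\mathcal R_n^{\rm fix}=\inf_{\hat\gamma}\sup_{x_1,\dots,x_n,\beta,\gamma}\mathrm E\max_k|\hat\gamma_k-\gamma_k|,\qquad
\mathcal R_n^{\rm iid}=\inf_{\hat\gamma}\sup_{G,\beta,\gamma}\mathrm E\max_k|\hat\gamma_k-\gamma_k|.
$$
Estimators may be randomized. Conditioning on the curves gives $\mathcal R_n^{\rm iid}\le\mathcal R_n^{\rm fix}$.

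Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $(K,p,\alpha,R,B)$, and $n$ is assumed large in terms of these quantities. The symbol $\|\cdot\|$ without a subscript is the Euclidean or operator norm.

## 3. Estimation of the Cut-Points

In Sections 3 and 4 the design is fixed. Choose disjoint sets $F_1,\dots,F_4\subset\{1,\dots,n\}$ of size $N=\lfloor n/4\rfloor$ uniformly at random. The first set is used to estimate $\beta$, the second to obtain initial cut-points, and the last two to correct them.

### 3.1 Finite Series Approximation

Let $\mathcal B_J$ be the space of step functions on $J$ equal intervals. Truncate the curves as $x_i^J=x_i\mathbb 1\{|x_i|\le J^{1/p}\}$. Since $\|x_i\|_p\le1$,
$$
\|x_i^J\|_2^2\le J^{2/p-1},\qquad\|x_i-x_i^J\|_1\le J^{1/p-1}. \tag{3.1}
$$
For $D\subset\{1,\dots,n\}$ with $|D|\le J$, define the subspace of $\mathbb R^n$
$$
\mathcal V_{J,D}=\big\{(\langle v,x_i\rangle+\langle w,x_i^J\rangle)_{i\le n}:\ v\in\mathcal B_J,\ w\in\mathrm{span}(x_l^J:l\in D)\big\}.
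$$
Its dimension is at most $2J$.

For a set $F$ of size $N$, take $J=\lfloor N/4\rfloor$. Consider the vectors $(\langle v,x_i\rangle)_{i\in F}$, $v\in\mathcal B_J$, together with $J$ leading eigenvectors of the Gram matrix $(\langle x_i^J,x_l^J\rangle)_{i,l\in F}$. Ties are broken by a fixed measurable rule. Let $H_F$ be the orthogonal projection of $\mathbb R^F$ onto the orthogonal complement of their span. Then $\mathrm{tr}\,H_F\ge N/2$.

**Lemma 1.** *Let $b\in\mathcal H^a$ and $s_a=a+1-1/p$.*

*(i) For each $J\ge1$, there exist $D$ with $|D|\le J$ and $v\in\mathcal V_{J,D}$ such that $\max_i|\langle b,x_i\rangle-v_i|\le2RJ^{-s_a}$.*

*(ii) For $J=\lfloor N/4\rfloor$, we have $\|H_F(\langle b,x_i\rangle)_{i\in F}\|\le2R\sqrt N\,J^{-s_a}$.*

*Proof.* Write $b=b_J+r$ with $b_J\in\mathcal B_J$ and $\|r\|_\infty\le RJ^{-a}$. By (3.1),
$$
|\langle b,x_i\rangle-\langle b_J,x_i\rangle-\langle r,x_i^J\rangle|\le RJ^{-s_a}. \tag{3.2}
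$$

For (i), we use the argument behind the perceptron bound of Novikoff (1962). Start with $D=\emptyset$, and let $w$ denote the $L^2$-projection of $r$ on $\mathrm{span}(x_l^J:l\in D)$. If $|\langle r-w,x_i^J\rangle|>RJ^{-s_a}$ for some $i$, add $i$ to $D$. This lowers $\|r-w\|_2^2$ by more than
$$
R^2J^{-2s_a}/J^{2/p-1}=R^2J^{-2a-1}.
$$
Since $\|r\|_2^2\le R^2J^{-2a}$, the procedure stops within $J$ steps. Together with (3.2), this proves (i).

For (ii), the Gram matrix has trace at most $NJ^{2/p-1}$. Its $(J+1)$th eigenvalue is therefore at most $NJ^{2/p-2}$, and
$$
\|H_F(\langle r,x_i^J\rangle)_{i\in F}\|^2\le NJ^{2/p-2}\|r\|_2^2\le NR^2J^{-2s_a}.
$$
The vector $(\langle b_J,x_i\rangle)_{i\in F}$ is annihilated by $H_F$, so (ii) follows from (3.2). ∎

### 3.2 Preliminary Estimator

We select the smoothest function whose residuals pass a family of tests, in the spirit of Davies and Kovac (2001). The tests are carried out on sets where two candidates can disagree by a given amount. Amortila et al. (2024) used such sets in misspecified regression.

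Let $\mathcal S_J$ be the collection of sets $\{i:v_i>c\}$ with $c\in\mathbb R$, $v\in\mathcal V_{J,D}$ and $|D|\le J$. There are at most $(n+1)^J$ choices of $D$. For each of them, the sets form a class of Vapnik–Chervonenkis dimension at most $2J+1$. Sauer's lemma gives $|\mathcal S_J|\le(n+1)^{4J}$. With $\lambda_J=5J\log(n+1)$, we obtain
$$
\sum_{J\ge1}|\mathcal S_J|e^{-\lambda_J}\le1/n. \tag{3.3}
$$
Say that a function $b$ *passes* if, for all $J\le n$ and $S\in\mathcal S_J$,
$$
\Big|\sum_{i\in S\cap F_1}\big[\mathbb 1\{Y_i=1\}-\Phi(-\langle b,x_i\rangle)\big]\Big|\le(\lambda_J|S\cap F_1|)^{1/2}. \tag{3.4}
$$

For each $a\in\{1/n,2/n,\dots,1\}$, fix a sequence that is dense in $\mathcal H^a$ for the supremum norm. Take the largest $a$ whose sequence contains a passing function, and let $\hat\beta$ be the first such function. If there is none, set $\hat\beta=0$. Put
$$
\hat f_i=\langle\hat\beta,x_i\rangle,\qquad e_i=\langle\hat\beta-\beta,x_i\rangle,\qquad
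\bar s=\min(s,1/3),\qquad\epsilon_n=\Big(\frac{\log n}n\Big)^{\bar s/(2\bar s+1)}.
$$
Note that $|\hat f_i|\le R$ and $|e_i|\le2R$.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-3/n$, determined by the four sets and the labels in $F_1$, on which*
$$
\frac1n\sum_{i=1}^n|e_i|^3\lesssim\epsilon_n^3,\qquad\|H_{F_j}(e_i)_{i\in F_j}\|^2\lesssim n^{1-2s},\quad j=3,4. \tag{3.5}
$$

*Proof.* By Hoeffding's inequality and (3.3), with probability at least $1-2/n$ the true $\beta$ satisfies (3.4) with the right-hand side divided by $\sqrt2$.

The count $|S\cap F_1|$ is hypergeometric with mean at least $|S|/5$. Chernoff's bound remains valid for sampling without replacement (Hoeffding, 1963), so $\mathrm P(|S\cap F_1|<|S|/10)\le e^{-|S|/40}$. By (3.3), with probability at least $1-1/n$,
$$
|S|\le\max\{40\lambda_J,\ 10|S\cap F_1|\}\quad\text{for all }J\le n,\ S\in\mathcal S_J. \tag{3.6}
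$$
Let $\mathcal E$ be the intersection of these two events, and work on $\mathcal E$.

Put $a=\lfloor n\alpha\rfloor/n$. Then $\beta\in\mathcal H^a$, and every function sufficiently close to $\beta$ passes. Since the classes are nested, $\hat\beta$ passes and belongs to $\mathcal H^a$. Apply Lemma 1 to $(\hat\beta-\beta)/2\in\mathcal H^a$, noting that $J^{-s_a}\le2J^{-s}$ for $J\le n$. Part (ii) gives the second bound in (3.5).

By part (i), for each $J\le n$ there is $v$ in some $\mathcal V_{J,D}$ with $\max_i|e_i-v_i|\le t_J$, where $t_J=8RJ^{-\bar s}$. The set $S=\{i:v_i>2t_J\}$ belongs to $\mathcal S_J$, and
$$
\{i:e_i>3t_J\}\subset S\subset\{i:e_i>t_J\}.
$$
For $i\in S$, we have $\Phi(-\langle\beta,x_i\rangle)-\Phi(-\hat f_i)\ge\phi(R)t_J$. Since both $\beta$ and $\hat\beta$ pass,
$$
\phi(R)\,t_J|S\cap F_1|\le2(\lambda_J|S\cap F_1|)^{1/2}.
$$
Thus $|S\cap F_1|\lesssim\lambda_J/t_J^2$. Using (3.6), and repeating the argument for $-e_i$, we obtain
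$$
\#\{i:|e_i|>3t_J\}\lesssim J^{1+2\bar s}\log n. \tag{3.7}
$$

Let $J_*$ be a power of two with $J_*\asymp(n/\log n)^{1/(2\bar s+1)}$. All $|e_i|$ are at most $3t_1$. Grouping the indices by the ranges $3t_J<|e_i|\le3t_{J/2}$ gives
$$
\sum_i|e_i|^3\lesssim nJ_*^{-3\bar s}+\sum_{J=2,4,\dots,J_*}J^{1-\bar s}\log n\lesssim nJ_*^{-3\bar s}\asymp n\epsilon_n^3.\qquad∎
$$

### 3.3 Bias Correction

Let $g_1=0$ and $g_2,\dots,g_{K-1}\in[1/(2B),2B]$ be provisional cut-points. Let $F$ be $F_3$ or $F_4$, and write $H=H_F$. For $i\in F$, define the scaled residuals
$$
T_{ik}=\frac{\mathbb 1\{Y_i\le k\}-\Phi(g_k-\hat f_i)}{\phi(g_k-\hat f_i)}.
$$
The corrected cut-points are
$$
g_k^+=g_k+\frac1{\mathrm{tr}\,H}\Big[\sum_{i\in F}H_{ii}(T_{ik}-T_{i1})-\frac{g_k}2\sum_{i,l\in F,\ i\ne l}H_{il}T_{i1}T_{l1}\Big]. \tag{3.8}
$$

In the next lemma, the four sets, $\hat\beta$ and $g$ are held fixed, and moments are taken over the labels in $F$.

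**Lemma 3.** *Suppose that (3.5) holds. There is a number $\Delta_F$, not depending on $k$ or $g$, with $0\le\Delta_F\lesssim n^{-2s}+\epsilon_n^3$ and the following property. For $k\ge2$ and $\eta=\gamma_k-g_k$,*
$$
|\mathrm Eg_k^+-(1-\Delta_F)\gamma_k|\lesssim\eta^2+|\eta|\epsilon_n+\epsilon_n^3,\qquad\mathrm{Var}(g_k^+)\lesssim1/n. \tag{3.9}
$$

*Proof.* For bounded $u$,
$$
\frac{\Phi(u+z)-\Phi(u)}{\phi(u)}=z-\frac{uz^2}2+O(|z|^3).
$$
Use this with $(u,z)=(-\hat f_i,e_i)$ and with $(u,z)=(g_k-\hat f_i,\eta+e_i)$. Writing $\mu_i=\mathrm ET_{i1}$, we get
$$
\mu_i=e_i+\tfrac12\hat f_ie_i^2+O(|e_i|^3),
$$
$$
\mathrm E(T_{ik}-T_{i1})=\eta-\tfrac12g_ke_i^2+O(\eta^2+|\eta e_i|+|e_i|^3). \tag{3.10}
$$
The terms in $\hat f_ie_i^2$ cancel in (3.10). By independence, and since $H$ is a projection,
$$
\mathrm E\sum_{i\ne l}H_{il}T_{i1}T_{l1}=\|H\mu\|^2-\sum_iH_{ii}\mu_i^2,\qquad\mu_i^2=e_i^2+O(|e_i|^3).
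$$

Define $\Delta_F=\|H\mu\|^2/(2\,\mathrm{tr}\,H)$. Recall that $0\le H_{ii}\le1$ and $\mathrm{tr}\,H\asymp n$. By (3.5) and Jensen's inequality, $n^{-1}\sum_i|e_i|\lesssim\epsilon_n$. The terms in $e_i^2$ cancel on substitution into (3.8), which leaves
$$
\mathrm Eg_k^+=\gamma_k-g_k\Delta_F+O(\eta^2+|\eta|\epsilon_n+\epsilon_n^3).
$$
With $e=(e_i)_{i\in F}$, (3.5) also gives
$$
\|H\mu\|^2\le2\|He\|^2+2\|\mu-e\|^2\lesssim n^{1-2s}+\sum_ie_i^4\lesssim n(n^{-2s}+\epsilon_n^3).
$$
This is the bound on $\Delta_F$. In particular $\Delta_F\lesssim\epsilon_n^2$, so $g_k\Delta_F$ may be replaced by $\gamma_k\Delta_F$ within the stated error.

The $T_{ik}$ are bounded, so the first sum in (3.8) has variance $O(n)$. Let $H^\circ$ be $H$ with its diagonal set to zero, and let $\xi_i=T_{i1}-\mu_i$. The second sum, after centering, equals $2\mu^TH^\circ\xi+\xi^TH^\circ\xi$. Its variance is at most a constant multiple of
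$$
\|H^\circ\mu\|^2+\sum_{i\ne l}H_{il}^2\le\|\mu\|^2+\mathrm{tr}\,H\lesssim n.
$$
Dividing by $(\mathrm{tr}\,H)^2$ completes the proof. ∎

The estimator is obtained in the following steps.

1. For $k\ge2$, let $g_k^{(0)}$ minimize $\big|\sum_{i\in F_2}[\mathbb 1\{Y_i\le k\}-\Phi(g-\hat f_i)]\big|$ over $g\in[1/(2B),2B]$.
2. Apply (3.8) to $g^{(0)}$ on $F_3$, and project each coordinate on $[1/(2B),2B]$. Call the result $g^{(1)}$.
3. Repeat Step 2 with $g^{(1)}$ on $F_4$. The result is $\hat\gamma$.

The construction uses $p$, $R$ and $B$, but not $\alpha$.

## 4. Convergence Rate

**Theorem 1.** *Assume the model of Section 2. Uniformly over all fixed designs with $\|x_i\|_p\le1$, all $\beta\in\mathcal H^\alpha$ and all $\gamma\in\Gamma$,*
$$
\mathrm E\max_k|\hat\gamma_k-\gamma_k|\lesssim
\begin{cases}
n^{-1/2},&s>1/4,\\
(\log n/n)^{1/2},&s=1/4,\\
n^{-2s},&s<1/4.
\end{cases} \tag{4.1}
$$
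*If $s<1/4$, then also*
$$
\mathrm E\max_{j,k\ge2}\Big|\frac{\hat\gamma_j}{\hat\gamma_k}-\frac{\gamma_j}{\gamma_k}\Big|\lesssim\Big(\frac{\log n}n\Big)^{3s/(2s+1)}=o(n^{-2s}). \tag{4.2}
$$

*Proof.* Both losses are bounded, so the complement of $\mathcal E$ contributes $O(1/n)$. Condition on the four sets and the labels in $F_1$, and suppose that $\mathcal E$ occurs. Fix $k\ge2$, and put $\eta_0=\gamma_k-g_k^{(0)}$ and $\eta_1=\gamma_k-g_k^{(1)}$.

On $[1/(2B),2B]$, each function $g\mapsto\Phi(g-\hat f_i)$ has derivative at least $\phi(2B+R)$. The definition of $g_k^{(0)}$ therefore gives
$$
|\eta_0|\lesssim\frac1N\Big|\sum_{i\in F_2}[\mathbb 1\{Y_i\le k\}-\Phi(\gamma_k-\hat f_i)]\Big|.
$$
The summands are independent and bounded, and their means are $O(|e_i|)$. Hence $\mathrm E\eta_0^4\lesssim\epsilon_n^4+n^{-2}\lesssim\epsilon_n^4$.

Apply Lemma 3 on $F_3$, conditionally on $g^{(0)}$. Projection does not increase the distance to $\gamma_k$. Since $\Delta_{F_3}\lesssim\epsilon_n^2$ and $1/n\le\epsilon_n^4$,
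$$
\mathrm E\eta_1^2\lesssim\Delta_{F_3}^2+\mathrm E\eta_0^4+\epsilon_n^2\,\mathrm E\eta_0^2+\epsilon_n^6+1/n\lesssim\epsilon_n^4.
$$

Now apply Lemma 3 on $F_4$, and write $\Delta=\Delta_{F_4}$. For large $n$, the point $(1-\Delta)\gamma_k$ lies in $[1/(2B),2B]$. Thus
$$
\mathrm E|\hat\gamma_k-(1-\Delta)\gamma_k|\lesssim\mathrm E\eta_1^2+\epsilon_n\mathrm E|\eta_1|+\epsilon_n^3+n^{-1/2}\lesssim\epsilon_n^3+n^{-1/2}. \tag{4.3}
$$
It follows that the left-hand side of (4.1) is $O(n^{-1/2}+n^{-2s}+\epsilon_n^3)$. The exponent $3\bar s/(2\bar s+1)$ in $\epsilon_n^3$ exceeds $1/2$ when $s>1/4$, and equals $1/2$ when $s=1/4$. When $s<1/4$, it lies strictly between $2s$ and $1/2$. This proves (4.1).

The factor $1-\Delta$ is the same for every $k$, and the ratio is a Lipschitz function on $[1/(2B),2B]^2$. Hence (4.3) also gives (4.2). ∎

## 5. Lower Bounds

Call $r_n$ a *lower rate* for a class of designs if there is $c>0$ such that, for all large $n$, every estimator satisfies
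$$
\sup\mathrm P(|\hat\gamma_2-\gamma_2|\ge cr_n)\ge1/3.
$$
The supremum is over the designs in the class, $\beta\in\mathcal H^\alpha$ and $\gamma\in\Gamma$. The minimax risk is then $\gtrsim r_n$. By Le Cam's method, it suffices to find two priors with the following properties. Under each, $\gamma_2$ is constant; the two values differ by $\gtrsim r_n$; and the marginal laws of the data are within total variation distance $1/3$.

Fix $\gamma^\circ$ in the interior of $\Gamma$, and set $\gamma_1^\circ=0$. For an interval $C$, let $\varphi_C$ be the symmetric tent function of height one supported on $C$. If the intervals $C$ are disjoint and have common length $\ell$, then
$$
\max_C|t_C|\le R\ell^\alpha/2\quad\Longrightarrow\quad\sum_Ct_C\varphi_C\in\mathcal H^\alpha. \tag{5.1}
$$
Indeed, an increment of the sum between $t$ and $t'$ is at most $2\max_C|t_C|\min(1,|t-t'|/\ell)$.

### 5.1 Fixed Design

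The second part of the next theorem adapts the moment matching argument of Wang et al. (2008).

**Theorem 2.** *In the model of Section 2, $n^{-1/2}$ is a lower rate for both fixed and random designs, and $n^{-2s}$ is a lower rate for fixed designs.*

*Proof.* Take $\beta=0$, and compare $\gamma^\circ$ with $(1+cn^{-1/2})\gamma^\circ$. For any design, the Kullback–Leibler divergence between the two samples is $O(c^2)$. A small $c$ gives the first assertion.

For the second, let $C_i=[(i-1)/n,i/n)$ and $x_i=n^{1/p}\mathbb 1_{C_i}$. Choose an integer $\nu>1/s$. Let $\zeta_1,\dots,\zeta_n$ be i.i.d. bounded variables whose first $\nu$ moments are those of $\mathrm N(0,1)$. Gauss–Hermite quadrature provides such a distribution. Put
$$
\beta=2n^{1-1/p}\delta\sum_i\zeta_i\varphi_{C_i},\qquad\delta=cn^{-s}. \tag{5.2}
$$
Then $\langle\beta,x_i\rangle=\delta\zeta_i$, and $\beta\in\mathcal H^\alpha$ for small $c$ by (5.1). Under this prior, with $\gamma=\gamma^\circ$, the labels are i.i.d. Taylor's theorem gives
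$$
\mathrm P(Y_i\le k)=\mathrm E\Phi(\gamma_k^\circ-\delta\zeta_i)=\Phi\big(\gamma_k^\circ/\sqrt{1+\delta^2}\big)+O(\delta^{\nu+1}).
$$
Compare this with $\beta=0$ and $\gamma=\gamma^\circ/\sqrt{1+\delta^2}$. The total variation distance is $O(n\delta^{\nu+1})\to0$, while the values of $\gamma_2$ differ by $\asymp\delta^2$. ∎

### 5.2 Random Design

The preceding construction uses every curve exactly once. Sampling at random from those curves would produce replicates, which reveal the scale of the latent error. We therefore need a different construction.

Let $L=\lceil\log n\rceil$, $m=L^5$ and $d=4L-1$. Define a block diagonal $m\times m$ matrix $\Sigma$. Its first block is $d\times d$ and tridiagonal, with $1/2$ on the diagonal and $-1/4$ next to the diagonal. Its second block is the identity. The first block has eigenvalues $\sin^2(\pi j/(8L))$, $j=1,\dots,d$, and its inverse has entries $i(4L-j)/L$ for $i\le j$. In particular,
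$$
(16L^2)^{-1}I\preceq\Sigma\preceq I.
$$

Let $u_j$ denote the coordinate vectors of $\mathbb R^m$. For $0<\delta\le1/(32L^2)$, set $b_0=\delta u_L$ and $b_1=\delta u_{2L}$. For $h=0,1$, define
$$
\theta_h=\Sigma^{-1}b_h,\qquad\sigma_h^2=1-b_h^T\Sigma^{-1}b_h.
$$
The entries of the inverse of the first block are at most $4L$, and the two relevant diagonal entries are $3L$ and $4L$. Hence
$$
\|\theta_h\|\le8\delta L^{3/2},\qquad\sigma_h^2=1-(3+h)L\delta^2. \tag{5.3}
$$

Although $\sigma_0\ne\sigma_1$, the two vectors have the same spectral moments of low order:
$$
b_0^T(I-\Sigma)^jb_0=b_1^T(I-\Sigma)^jb_1,\qquad0\le j\le2L-1. \tag{5.4}
$$
To see this, write a diagonal entry of $(I-\Sigma)^j$ as a weighted sum over closed walks of length $j$ on $\{1,\dots,d\}$. Such a walk moves at most $L-1$ places from its starting point. A walk from $L$ or from $2L$ is thus unaffected by the endpoints, and the two sums agree by translation.

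For an orthogonal $m\times m$ matrix $O$, let $Q_{h,O}$ be the centered normal law of $(W,Z)\in\mathbb R\times\mathbb R^m$ with
$$
\mathrm{Var}(W)=1,\qquad\mathrm{Cov}(Z,W)=Ob_h,\qquad\mathrm{Cov}(Z)=O\Sigma O^T.
$$
Under this law,
$$
W\mid Z\sim\mathrm N\big((O\theta_h)^TZ,\ \sigma_h^2\big). \tag{5.5}
$$
Let $\bar Q_{h,r}=\int Q_{h,O}^{\otimes r}\,dO$, where $dO$ is the Haar probability measure.

**Lemma 4.** *For all large $n$ and all $r\le L$, the total variation distance between $\bar Q_{0,r}$ and $\bar Q_{1,r}$ is at most $2n^{-2}$.*

*Proof.* Put $\tilde O=\mathrm{diag}(1,O)$ and
$$
A_h=\begin{pmatrix}0&-b_h^T\\-b_h&I-\Sigma\end{pmatrix}.
$$
Then $Q_{h,O}=\mathrm N(0,I-\tilde OA_h\tilde O^T)$. The matrix $A_h$ has rank at most $4L$, and $\|A_h\|\le1-1/(32L^2)$.

Let $A,A'$ be symmetric with norms less than one. A Gaussian integral shows that the densities of $\mathrm N(0,I-A)$ and $\mathrm N(0,I-A')$ relative to $\mathrm N(0,I)$ have inner product $\det(I-AA')^{-1/2}$ in $L^2(\mathrm N(0,I))$. By the Cauchy–Schwarz inequality and the invariance of Haar measure,
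$$
\|\bar Q_{0,r}-\bar Q_{1,r}\|_1^2\le\sum_{h,h'\in\{0,1\}}(-1)^{h+h'}\,\mathrm E_O\det(I-M_{hh'})^{-r/2}, \tag{5.6}
$$
where $M_{hh'}=A_h\tilde OA_{h'}\tilde O^T$. For $M=M_{hh'}$, expand
$$
\det(I-M)^{-r/2}=\exp\Big\{\frac r2\sum_{j\ge1}\frac{\mathrm{tr}\,M^j}j\Big\}=\sum_{k\ge0}q_k(M).
$$
Here $q_k$ is a homogeneous polynomial of degree $k$ that is invariant under conjugation. Since $|\mathrm{tr}\,M^j|\le4L\|M\|^j$ and $r\le L$,
$$
|q_k(M)|\le\kappa_k\|M\|^k,\qquad\text{where }\sum_k\kappa_kz^k=(1-z)^{-2L^2}. \tag{5.7}
$$

We first show that the terms with $k\le2L$ cancel in (5.6). Hold $A_{h'}$ fixed, and regard $\mathrm E_Oq_k(M_{hh'})$ as a polynomial of degree $k$ in the vector $b=b_h$ and the symmetric matrix $\Lambda=I-\Sigma$. It is invariant under $(b,\Lambda)\mapsto(Ub,U\Lambda U^T)$ for every orthogonal $U$.

The first fundamental theorem for the orthogonal group (Weyl, 1939) states that every invariant multilinear form in vectors is a linear combination of products of inner products of pairs of its arguments. Our polynomial is therefore a linear combination of complete contractions of $k$ factors, each equal to $b$ or $\Lambda$. Every such contraction is a product of terms $\mathrm{tr}\,\Lambda^j$ and terms $b^T\Lambda^jb$, with $j\le k-2$ in the latter. By (5.4), its value does not depend on $h$ when $k\le2L$. This gives the cancellation.

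It remains to bound the expectation of $\tau=\sum_{k>2L}\kappa_k\|M\|^k$. Let $O_d$ be the upper left $d\times d$ corner of $O$. Since $I-\Sigma$ is supported on the first $d$ coordinates, $\|M\|\le\|O_d\|+3\delta$. If $\|O_d\|\le1/(100L)$, then $\|M\|\le1/(50L)$ for large $n$, and (5.7) gives
$$
\tau\le e^{-6L}\sum_k\kappa_k(e^3\|M\|)^k\le e^{-6L}\Big(1-\frac{e^3}{50L}\Big)^{-2L^2}\le e^{-4L}.
$$

For every $O$, we have $\tau\le(1-\|M\|)^{-2L^2}\le(32L^2)^{2L^2}$. The unit sphere of $\mathbb R^d$ has a $1/4$-net with at most $9^d$ points, and $\|O_d\|$ is at most twice the maximum of $u^TO_dv$ over this net. Each $u^TO_dv$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^m$. It exceeds $t$ with probability at most $e^{-mt^2/2}$ (Ball, 1997). Hence
$$
\mathrm P\{\|O_d\|>1/(100L)\}\le81^d\exp\{-L^3/(8\cdot10^4)\}.
$$
The product of this probability and $(32L^2)^{2L^2}$ is at most $e^{-4L}$ for large $n$. Thus $\mathrm E_O\tau\le2e^{-4L}$, and the right-hand side of (5.6) is at most $8e^{-4L}\le8n^{-4}$. ∎

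**Theorem 3.** *In the model of Section 2 with $s\le1/4$, the sequence $n^{-2s}(\log n)^{-15}$ is a lower rate for random designs.*

*Proof.* Divide $[0,1]$ into $n$ equal blocks. Divide block $j$ into $m$ equal intervals $C_{j1},\dots,C_{jm}$, each of length $1/(nm)$. Take
$$
\delta=\frac R{128}\,n^{-s}m^{-1-\alpha}L^{-3/2}.
$$
For large $n$, we have $\delta\le1/(32L^2)$ and $\sigma_h\ge1/2$.

Under hypothesis $h$, draw independent Haar matrices $O_1,\dots,O_n$. Given these matrices, generate the observations independently as follows.

1. Choose $j$ uniformly from $\{1,\dots,n\}$.
2. Draw $(W,Z)$ from $Q_{h,O_j}$ conditioned on $\|Z\|^2\le4m$.
3. Set $X=\frac12n^{1/p}\sum_{u=1}^mZ_u\mathbb 1_{C_{ju}}$.
4. Set $Y=k$ if $\gamma_{k-1}^\circ<W\le\gamma_k^\circ$, with $\gamma_0^\circ=-\infty$ and $\gamma_K^\circ=\infty$.

We check that, for every value of the matrices, this is a member of the model. Since $p\le2$,
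$$
\|X\|_p=\tfrac12\Big(\frac1m\sum_u|Z_u|^p\Big)^{1/p}\le\frac{\|Z\|}{2\sqrt m}\le1.
$$
Define
$$
\beta=\frac{4mn^{1-1/p}}{\sigma_h}\sum_{j,u}(O_j\theta_h)_u\,\varphi_{C_{ju}},\qquad\gamma=\gamma^\circ/\sigma_h.
$$
By (5.3), the coefficients of the tents are bounded by $64mn^{1-1/p}\delta L^{3/2}=R(nm)^{-\alpha}/2$. Hence $\beta\in\mathcal H^\alpha$ by (5.1). Also $\gamma\in\Gamma$ for large $n$, because $\sigma_h\to1$.

Each tent has integral $1/(2nm)$, so $\langle\beta,X\rangle=(O_j\theta_h)^TZ/\sigma_h$. The curve $X$ almost surely determines $(j,Z)$. The conditioning in Step 2 involves only $Z$, and hence preserves (5.5). Therefore (2.1) holds with these $\beta$ and $\gamma$.

By (5.3) and the inequality $\alpha\le s\le1/4$, the two values of $\gamma_2$ differ by
$$
\gamma_2^\circ(\sigma_1^{-1}-\sigma_0^{-1})\asymp L\delta^2\asymp n^{-2s}L^{-12-10\alpha}\gtrsim n^{-2s}(\log n)^{-15}. \tag{5.8}
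$$

We now bound the total variation distance. The data are the same function of the $n$ triples $(j,W,Z)$ under both hypotheses, so it suffices to compare the laws of the triples. Since $\mathrm{Cov}(Z)\preceq I$, dropping the conditioning in Step 2 changes either law by at most
$$
n\,\mathrm P(\chi_m^2>4m)\le ne^{-m/2}.
$$
The block labels have the same law under both hypotheses. The probability that some block receives more than $L$ observations is at most
$$
n\binom n{L+1}n^{-(L+1)}\le\frac n{(L+1)!}.
$$
Given the block labels, and with the conditioning dropped, different blocks are independent under each mixture. A block with $r$ observations has law $\bar Q_{h,r}$. Lemma 4 now bounds the total variation distance by
$$
2ne^{-m/2}+\frac n{(L+1)!}+\frac2n\longrightarrow0.
$$
Together with (5.8), this proves the theorem. ∎

### 5.3 Minimax Rate

Theorems 1–3 give the following result.

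**Corollary 1.** *Assume the model of Section 2, with $0<\alpha\le1$, $1\le p\le2$ and $s=\alpha+1-1/p$.*

*(i) If $s>1/4$, then $\mathcal R_n^{\rm iid}\asymp\mathcal R_n^{\rm fix}\asymp n^{-1/2}$.*

*(ii) If $s=1/4$, then $n^{-1/2}\lesssim\mathcal R_n^{\rm iid}\le\mathcal R_n^{\rm fix}\lesssim(\log n/n)^{1/2}$.*

*(iii) If $s<1/4$, then $n^{-2s}(\log n)^{-15}\lesssim\mathcal R_n^{\rm iid}\le\mathcal R_n^{\rm fix}\asymp n^{-2s}$.*

For $p\ge4/3$, case (i) applies to every $\alpha>0$. By inclusion of the classes, the upper bound in (i) also covers Hölder orders above one and curves bounded in $L^p$ with $p>2$. We have not optimized the power of the logarithm in (iii).

**Remark 1.** The lower bounds apply to every prior. If a posterior for $\gamma_2$ contracts at a rate $r_n$ uniformly over the model, then its median is an estimator with that rate. Thus no posterior contracts uniformly at a rate with exponent larger than (1.1). These are minimax statements, and the least favorable distributions change with $n$. We do not assert that the finite random series posterior attains (1.1).

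**Remark 2.** The proof of Theorem 3 compares the laws of $W$ itself, before it is cut into categories. For $s\le1/4$, the same lower bound therefore holds for estimating $\sigma^2$, in a neighborhood of one, in the Gaussian functional linear model $W=\langle\beta,X\rangle+\sigma\varepsilon$ with i.i.d. curves. Observing only the categories thus causes no loss in the exponent (1.1).

**Remark 3.** For $K\ge4$, the ratios of the cut-points are not free of the effect of roughness either. In (5.2), take $\zeta_i$ bounded with mean zero, variance one and third moment $\kappa\ne0$. Taylor's theorem gives
$$
c_k:=\Phi^{-1}\{\mathrm E\Phi(\gamma_k^\circ-\delta\zeta_i)\}=\gamma_k^\circ(1-\delta^2/2)-\kappa\delta^3\{(\gamma_k^\circ)^2-1\}/6+O(\delta^4).
$$
The labels have exactly the same law as under the cut-points $c_k-c_1$ and the constant index $\langle\beta,x_i\rangle=-c_1$. This index is allowed by (5.1), since $c_1=O(\delta^3)$. The two values of $\gamma_3/\gamma_2$ differ by $\asymp\delta^3$. Hence, for fixed designs with $s<1/4$, the minimax risk for this ratio is $\gtrsim n^{-3s}$ and is bounded above by (4.2). We do not know its exact exponent.
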